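# Stable Alone, Unstable Together: The Tight Cost of Averaging Asynchronous Pipelines on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravnest trains a model on several clusters, each an asynchronous pipeline, and periodically averages their parameters. Its analysis suggests that more clusters can only help. We determine how far this conclusion extends beyond small learning rates. We consider convex quadratic losses, a constant learning rate and the steady-state pipeline schedule, with staleness at most $T$ steps and averaging every $\kappa\ge2$ steps. For clusters with the same loss and partition, averaging lowers the critical learning rate by a worst-case factor of $\Theta(T\min\{\kappa,T\})$. On the extremal losses, two or more optimally tuned clusters have an asymptotic time constant at least this order larger than that of one cluster. Damped or delayed averaging can still lose $\Omega(\min\{\kappa,T\}^2)$. When the partitions differ, even averaging after every step loses $\Theta(T^2)$ in the worst case.

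## 1 Introduction

Ravnest [1] combines two ways of avoiding waiting. Inside a cluster, each peer holds a submodel and applies stale gradients as they arrive. Across clusters, an all-reduce averages the parameters from time to time. Its authors give an $O(1/\sqrt K)$ bound after $K$ updates, using a small learning rate, and conclude that each added cluster accelerates training.

A natural strengthening would compare the system with one of its own clusters. If a cluster converges at some learning rate, do several averaged copies converge too? Without staleness the answer on a quadratic is yes. With staleness, the all-reduce replaces the parameters but leaves the gradients in flight untouched. Those gradients then correct a disagreement that no longer exists, and the resulting errors can resonate with the averaging period.

We measure this effect exactly, up to constants. All results concern convex quadratics under the steady-state schedule of Section 3.1.

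- For identical clusters and $\kappa\ge2$, averaging reduces the critical learning rate by at most $O(T\min\{\kappa,T\})$, and an example attains this order for every $T$ and $\kappa$.
- In the example, no tuning and no number of clusters recovers the asymptotic rate of one cluster, once that factor exceeds a constant. With gradient noise and one moved partition boundary, the averaged model itself diverges.
- Damping or delaying the averaging step leaves a loss of $\Omega(\min\{\kappa,T\}^2)$.
- For clusters with different partitions and $\kappa=1$, the worst-case loss is $\Theta(T^2)$.

These results do not contradict an asymptotic $O(1/\sqrt K)$ rate. They limit any speedup claim made against a well-tuned single cluster.

## 2 Related Works

### 2.1 Stale Gradients in One Pipeline

PipeDream [2] introduced the schedule with weight stashing that we study. Levin and May [3] found the stability threshold of the scalar delayed recursion, and PipeMare [4] used such thresholds to analyse pipelines. Tight rates for a uniform delay on quadratics are given in [5]. Ilin and Richtárik [6] analyse a randomized pipeline and treat local SGD as an alternative to it.

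### 2.2 Parameter Averaging

For local SGD on a common quadratic, the averaged iterate does not depend on the averaging schedule [7]. AsyncMesh [8] combines asynchronous pipelines with sparse, delayed averaging and proves consensus under suitable learning rates and drift assumptions. We know of no earlier bound comparing the stability range of averaged pipelines with that of the same pipeline alone.

### 2.3 Reset Systems and Multistep Methods

It is known that resets can destabilize a stable control system, including one with delay [9]. Our systems are more constrained, because the feedback must be the gradient of a convex loss. Our contribution is the tight size of the effect under that constraint.

We borrow several tools. Fejér-type weights give $k$-step Adams methods a stability interval of length $2k$ [10], and they underlie our stable cluster. Our instability test is a criterion on zeros of a sampled system, in the spirit of [11]. The conformal map in Appendix A follows the gain-margin method of [12]. Reflecting zeros of a polynomial is a standard device in phase retrieval.

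## 3 Proposed Construction

### 3.1 Asynchronous Pipelines with Periodic Averaging

We use the steady state of Algorithm 1 in [1], rather than the random activation used in its proof. In one *step*, every peer makes one update. Both $T\ge1$ and $\kappa$ are measured in steps.

A cluster splits the parameters into consecutive blocks. We index a peer by its staleness $\tau\in\{0,\dots,T\}$, so the last peer has $\tau=0$. Cluster $i$ performs

$$x_{i,\tau}^{t+1}=x_{i,\tau}^{t}-\eta\,\nabla_\tau f(x_i^{t-\tau}).\tag{1}$$

Whenever $\kappa$ divides $t+1$, every $x_i^{t+1}$ is then replaced by the mean $\bar x^{t+1}$ over the $C$ clusters.

**Assumption 1.** All clusters have the loss $f(x)=\frac12|Bx|^2$, where $B$ has full row rank and $L=\|B\|^2$.

Up to translation and an additive constant, this covers every nonconstant convex quadratic with a minimizer. We call clusters *identical* if they also share the partition.

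Let $B_\tau$ be the columns held by peer $\tau$, and let $Q_\tau=B_\tau B_\tau^\top$. Without averaging, $z=Bx$ obeys

$$z(t+1)=z(t)-\eta\sum_{\tau=0}^{T}Q_\tau z(t-\tau).\tag{2}$$

We call $Q(w)=\sum_\tau Q_\tau w^\tau$ the *profile*. Any real symmetric matrices $Q_\tau\succeq0$ with $Q(1)\succ0$ form a profile: take $B_\tau=Q_\tau^{1/2}$. Then $L=\|Q(1)\|$. All solutions of (2) decay exactly when

$$P_\eta(w)=(1-w)I+\eta wQ(w)$$

is invertible for all $|w|\le1$.

For identical clusters, the mean of the $z_i$ obeys (2). Each *deviation* from the mean obeys (2) but is reset to zero at multiples of $\kappa$.

### 3.2 The Hard Profiles

Fix an integer $n\ge10$ and $\alpha\in[\frac12,1]$. Put $m=n-1+2\alpha$ and

$$a(w)=\frac{\alpha+w+\dots+w^{n-1}+\alpha w^n}{m},\qquad r_\tau=\sum_j a_ja_{j+\tau},\qquad h(w)=r_0+2\sum_{\tau\ge1}r_\tau w^\tau .$$

Then $a(1)=h(1)=1$ and $r_0\le1/n$. On the unit circle, $\operatorname{Re}h=|a|^2$.

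Let $b$ be a complex polynomial with $bb^*=a^2$, where $b^*$ has the conjugate coefficients. Define

$$R(w)=\sum_\tau\begin{pmatrix}\operatorname{Re}(b^2)_\tau&\operatorname{Im}(b^2)_\tau\\ \operatorname{Im}(b^2)_\tau&-\operatorname{Re}(b^2)_\tau\end{pmatrix}w^\tau .$$

We have $R_{11}+iR_{12}=b^2$ and $R_{11}-iR_{12}=(b^*)^2$. Hence $R$ has eigenvalues $\pm a^2$.

Call $g\in(0,\frac1{25}]$ *admissible* if $g|(b^2)_\tau|\le(a^2)_\tau$ for all $\tau$. Every small enough $g$ is admissible. For admissible $g$ and $\delta\in[0,1/n]$, set $q=2r_0+\delta$ and

$$H(w)=\big(2h(w)+\delta+wa(w)^2\big)I+gwR(w),\qquad wQ(w)=\tfrac12\big[(1+w)H(w)-q(1-w)I\big].\tag{3}$$

A single cluster's stability depends only on the eigenvalues of $R$, which vanish at the zeros of $a$. We choose $b$ so that $R$ itself is nonzero at such a point. It then feeds one direction of rotation in the plane into the opposite one. Averaging feeds the second back into the first and closes an unstable loop.

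### 3.3 Theoretical Analysis

#### 3.3.1 Notations and Definitions Used

The *period map* is the linear map that advances the recent history of all the $z_i$ by $\kappa$ steps. The system is *stable* if this map has spectral radius less than 1, and *divergent* if the radius exceeds 1.

The *critical learning rate* $\eta_C$ is the infimum of the $\eta>0$ at which $C$ clusters are not stable. If the spectral radius is $e^{-\kappa/s}<1$, the *time constant* is $\mathcal T_C(\eta)=s$. It is infinite when the system is not stable.

Throughout, $M=\min\{\kappa,T\}$, $c_1=10^{-6}$ and $c_2=3200$. We have not optimized these constants.

**Theorem 1.** *Under Assumption 1, for $C\ge2$ identical clusters and $\kappa\ge2$,*

$$\eta_1\le\frac{4e(T+1)}{L},\qquad \eta_C\ge\min\left\{\eta_1,\ \frac1L\max\left\{\frac1{\kappa-1},\frac2{3T+1}\right\}\right\}.$$

*In particular, $\eta_1/\eta_C=O(TM)$.*

**Theorem 2.** *For every $T\ge1$, $\kappa\ge2$ and $L>0$, there are a loss satisfying Assumption 1 and a partition with staleness at most $T$ such that:*

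1. *one cluster is stable for every $0<\eta\le c_1T/L$;*
2. *any $C\ge2$ identical clusters are divergent for every $\eta\ge c_2/(LM)$.*

The worst-case ratio $\eta_1/\eta_C$ is therefore $\Theta(TM)$. Part 2 also excludes stable windows at larger learning rates, which gives the following slowdown.

**Corollary 2.1.** *The loss in Theorem 2 can be chosen so that, for every $C\ge2$,*

$$\inf_{\eta>0}\mathcal T_C(\eta)\ \ge\ \frac{c_1}{2c_2}\,TM\;\mathcal T_1(c_1T/L).$$

For identical clusters the instability lies in the deviations, while [1] measures progress at the averaged model. A minimal difference between partitions transfers it there.

**Corollary 2.2.** *Fix $C\ge2$. The loss in Theorem 2 can be chosen, and at most one boundary in one cluster moved, so that the following hold. Each partition alone satisfies part 1. If independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$ is added to every gradient coordinate, then from any common deterministic initialization and for every $\eta\ge c_2/(LM)$,*

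$$\limsup_{t\to\infty}\tfrac1t\log\mathbb E|\nabla f(\bar x^t)|^2>0 .$$

One might try to soften the averaging or overlap it with computation. Fix $\gamma\in(0,1]$ and an integer $0\le\Delta<\kappa$. At each multiple $t$ of $\kappa$, after the gradient step, apply

$$x_i^t\leftarrow x_i^t-\gamma\,(x_i^{t-\Delta}-\bar x^{t-\Delta}).\tag{4}$$

Exact averaging is the case $\gamma=1$, $\Delta=0$.

**Theorem 3.** *For every $T\ge1$, $\kappa\ge2$, $L>0$ and rule (4), there are a loss satisfying Assumption 1 and a partition with staleness at most $T$ such that one cluster is stable for $0<\eta\le c_1M/L$, while any $C\ge2$ identical clusters are divergent for all $\eta\ge c_2/(LM)$.*

Identical clusters lose nothing when $\kappa=1$. Ravnest, however, allows clusters with different numbers of peers.

**Theorem 4.** *Let $\kappa=1$. For every $T\ge1$ and $L>0$, there are a loss satisfying Assumption 1 and two partitions with staleness at most $T$ such that each cluster alone is stable for $0<\eta\le c_1T/L$, while the pair has $\eta_2\le c_2/(LT)$. Conversely, under Assumption 1, any partitions with staleness at most $T$ give $\eta_C\ge1/(2LT)$.*

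With the first bound of Theorem 1, this shows that the worst-case loss is $\Theta(T^2)$.

## 4 Examples

The large separations need engineered losses, but the effect already appears with one parameter. Let $f(x)=Lx^2/2$, held by the first peer, and write $\ell=\eta L$. One cluster is stable exactly when $0<\ell<2\sin\frac{\pi}{4T+2}$ [3].

### 4.1 Three Peers per Cluster

Take $T=2$ and $\kappa=4$. One cluster is stable for $\ell<0.618\ldots$. A deviation has $z(0)=z(4)=0$, and so

$$z(3)=z(2),\qquad z(6)=-\ell z(2)-\ell z(3)=-2\ell z(2).$$

Two clusters therefore diverge for every $\ell>\frac12$.

### 4.2 Deep Pipelines

Take $T=2k$ and $\kappa=3k$. We seek a deviation with $z(t+\kappa)=-z(t)$. For $0\le s\le k$, let $V(s)=(z(s),z(k+s),z(2k+s))^\top$, with $z(3k)$ taken before the reset. Then

$$V(s+1)=(I+\ell A)V(s),\qquad A=\begin{pmatrix}0&1&0\\0&0&1\\-1&0&0\end{pmatrix},\qquad A^3=-I .$$

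Write $(I+\ell A)^k=S_0I+S_1A+S_2A^2$. The conditions $V_1(0)=0$, $V_2(0)=V_1(k)$ and $V_3(0)=V_2(k)$ have a nonzero solution exactly when $(1-S_1)^2-S_0S_2=0$.

This expression equals 1 at $\ell=0$. At $\ell=0.6/k$, the triple $(S_0,S_1,S_2)$ tends to approximately $(0.9641,0.5946,0.1794)$, and the expression tends to a value below $-0.008$. Thus $\eta_C\le1.2/(LT)$ for large $k$ and $C\ge2$, whereas $\eta_1\sim\pi/(2LT)$.

## 5 Conclusion

On convex quadratics, averaging identical asynchronous pipelines every $\kappa\ge2$ steps costs a factor $\Theta(T\min\{\kappa,T\})$ in critical learning rate in the worst case. We do not control the dimension or conditioning of the extremal losses, and we make no claim about typical neural networks.

For identical clusters, averaging on $T+1$ consecutive steps in every period erases the deviations and restores the single-cluster threshold. Whether substantially fewer all-reduces can guarantee this remains open.

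# APPENDIX

The supporting lemmas are stated and proved in Appendix E.

## A Proof for Theorem 1

**One cluster.** Let $0<\eta<\eta_1$. For $|w|<1$, the matrix $X(w)=\eta wQ(w)/(1-w)$ has no eigenvalue $\lambda\le-1$, since otherwise $P_{\eta/|\lambda|}(w)$ would be singular. The function

$$\varphi(\lambda)=\frac{\sqrt{1+\lambda}-1}{\sqrt{1+\lambda}+1}$$

maps $\mathbb C\setminus(-\infty,-1]$ into the unit disc and fixes 0. Hence $\varphi(X(w))/w$ is holomorphic in the disc, and its spectral radius is at most $1/|w|$.

The spectral radius of a holomorphic matrix function is subharmonic [13]. By the maximum principle, this radius is at most 1. For $w=r\in(0,1)$, every eigenvalue of $X(r)$ is therefore at most $4r/(1-r)^2$.

Since $Q(r)\succeq r^TQ(1)$, we get $\eta L\le4/(r^T(1-r))$. Taking $r=T/(T+1)$ proves the first bound.

**The deviations.** The spectral radius of their period map is continuous in $\eta$ and vanishes at $\eta=0$. It suffices to bound from below any $\eta$ at which it equals 1. At such an $\eta$ there is a nonzero complex deviation on $\mathbb Z$ with $z(t+\kappa)=\lambda z(t)$ and $|\lambda|=1$.

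Put $G=B^\top z$, and let $d$ have blocks $d_\tau(t)=G_\tau(t-\tau)$. Define $y$ by $y(t+1)=y(t)-\eta d(t)$, except that $y$ is zero at multiples of $\kappa$. Then $By=z$.

Take norms and inner products over one period. They are invariant under time shifts of each block, so

$$\|d\|^2=\|G\|^2\le L\|z\|^2,\qquad \langle y,G\rangle=\|z\|^2 .$$

Cauchy–Schwarz gives $\|y\|\le\eta(\kappa-1)\|d\|$. Thus $\|z\|^2\le\eta(\kappa-1)L\|z\|^2$, and $\eta L\ge1/(\kappa-1)$. If $\kappa\le T$, this also exceeds $2/(3T+1)$.

Suppose $\kappa>T$. Write $y(t+1)=y(t)-\eta d(t)-J(t)$, where $J$ is supported on the reset steps. At every step,

$$|y(t+1)|^2=|y(t)-\eta d(t)|^2-|J(t)|^2 .$$

Summing over a period gives

$$2\eta\operatorname{Re}\langle y,d\rangle=\eta^2\|d\|^2-\|J\|^2 .\tag{5}$$

Now substitute $y_\tau(t)=y_\tau(t-\tau)-\sum_{k=1}^{\tau}(\eta d_\tau(t-k)+J_\tau(t-k))$. There is one reset per period and $T<\kappa$, so Cauchy–Schwarz yields

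$$\operatorname{Re}\langle y,d\rangle\ge\|z\|^2-\eta T\|d\|^2-\sqrt T\,\|J\|\|d\| .$$

Combining this with (5),

$$2\eta\|z\|^2\le\eta^2(2T+1)\|d\|^2+2\eta\sqrt T\|J\|\|d\|-\|J\|^2\le\eta^2(3T+1)L\|z\|^2 .$$

Hence $\eta L\ge2/(3T+1)$. The mean is stable for $\eta<\eta_1$, which completes the proof. ∎

## B Proofs for Theorems 2 and 3

In B.1 and B.2 we use (3) with $\delta=0$, $g=1/25$, and $b$ from Lemma 4. In each case we find one learning rate $\eta_0$ at which the deviations diverge. Lemma 6 extends this to all larger rates.

### B.1 Short Averaging Periods

Let $T\ge2\cdot10^4\kappa$ and use exact averaging. Take $n$ to be the largest multiple of $2\kappa$ with $2n+1\le T$. Then $n\ge T/4\ge5000\kappa$. Set

$$\alpha=\tfrac12,\qquad\zeta=e^{i\pi/\kappa},\qquad\eta=\eta_0=800/\kappa .$$

Here $a(w)=(1+w)(1-w^n)/(2n(1-w))$. It vanishes at every root of $w^\kappa=-1$, and so does $b$, except that

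$$b(\zeta)=-\zeta a'(\zeta)(1-\zeta^2)=\tfrac12(1+\zeta)^2 .\tag{6}$$

At these roots, $|1-w|\ge2/\kappa$ and $p_\pm=p=(1-\eta r_0)(1-w)+\eta(1+w)h$. Lemma 3 gives

$$|p(w)-(1-w)|\le\frac{12\eta}{n|1-w|}\le\frac{3\eta\kappa^2}{n}|1-w|\le\frac{|1-w|}2 .$$

In particular, the functions $S$ and $U$ of Lemma 5 extend continuously to $u=-1$. Also,

$$\left|\frac1{p(w)}-\frac1{1-w}\right|\le\frac{24\eta}{n|1-w|^3}\le\frac{12\eta\kappa}{n|1-w|^2}.$$

Over the roots of $w^\kappa=-1$, we have $\sum(1-w)^{-1}=\kappa/2$ and $\sum|1-w|^{-2}=\kappa^2/4$. Therefore

$$S(-1)\le\tfrac12+3\eta\kappa^2/n\le1 .$$

Only $w=\zeta$ contributes to $U(-1)$. Using $|1+\zeta|\ge\sqrt2$ and $|p(\zeta)|\le3\pi/(2\kappa)$,

$$|U(-1)|=\frac{\eta|1+\zeta||b(\zeta)|^2}{50\kappa|p(\zeta)|^2}\ge\frac{800\sqrt2}{50(3\pi/2)^2}>1 .$$

Thus $|U(u)|>S(u)$ for $u$ slightly above $-1$. By Lemma 5, the deviations diverge.

### B.2 Arbitrary Averaging Periods

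Let $M\ge50$ and use any rule (4). Put

$$n_0=\lfloor(T-1)/2\rfloor,\qquad j=\lceil2\kappa/n_0\rceil,\qquad n=\lfloor2\kappa/j\rfloor,\qquad\omega=\pi j/\kappa,\qquad\zeta=e^{i\omega}.$$

Then $n\le n_0$. If $j=1$, we have $n=2\kappa$. Otherwise $j<4\kappa/n_0$, so $n\ge\lfloor n_0/2\rfloor\ge T/5$. In both cases $n\ge M/5\ge10$. Moreover, $\zeta^\kappa=\pm1$ and $2\pi/(n+1)<\omega\le2\pi/n$.

The real number $m\,e^{-in\omega/2}a(\zeta)$ equals $\sin(n\omega/2)\cot(\omega/2)\ge0$ at $\alpha=\frac12$. At $\alpha=1$ it equals $\sin((n+1)\omega/2)/\sin(\omega/2)\le0$. Choose $\alpha$ so that $a(\zeta)=0$.

This zero is simple. Indeed, the derivative of $e^{-in\theta/2}a(e^{i\theta})$ at $\theta=\omega$ is

$$-\sum_\tau a_\tau(\tau-n/2)\sin((\tau-n/2)\omega)<0,$$

because $|\tau-n/2|\,\omega\le\pi$. Consequently $b(\zeta)\neq0$.

The number $h(\zeta)$ is purely imaginary, with $\operatorname{Im}h(\zeta)\ge1/6$ by Lemma 3. By (8) below,

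$$\frac{p_\pm(\zeta)}{1+\zeta}=-i(1-\eta r_0)\tan(\omega/2)+\eta h(\zeta).$$

Both expressions vanish at

$$\eta_0=\frac{\tan(\omega/2)}{\operatorname{Im}h(\zeta)+r_0\tan(\omega/2)}\le6\tan(\pi/n)\le\frac{20}n .$$

Fix $\eta=\eta_0\le n/2$. By Lemma 2, the function $p/(p_+p_-)=\frac12(1/p_++1/p_-)$ has at most simple poles on the unit circle. The function $\beta b^2/(p_+p_-)$ has a double pole at $\zeta$. It has no other pole on the circle, because $b$ vanishes at every other zero of $a$.

Take $u=(r\zeta)^\kappa$, which is real, and let $r\uparrow1$. Then $S(u)=O((1-r)^{-1})$, while $|U(u)|$ is at least a positive multiple of $(1-r)^{-2}$. By Lemma 5, the deviations diverge.

### B.3 Completing the Proofs

By Lemma 6, each construction gives a loss on which one cluster is stable for $\eta L\le n$, while $C\ge2$ clusters diverge for $\eta L\ge4\eta_0$. Theorem 2 has three cases.

- If $T\ge2\cdot10^4\kappa$, then B.1 gives $n\ge T/4$ and $4\eta_0=3200/M$.
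- If $T<2\cdot10^4\kappa$ and $M\ge50$, then B.2 gives $n\ge M/5\ge10^{-5}T$ and $4\eta_0\le400/M$.
- Otherwise, $M<50$ and $T<10^6$. Put $f(x)=Lx^2/2$ on the last peer. Its threshold $2/L$ lies strictly between the two stated bounds.

For Theorem 3, use B.2 when $M\ge50$ and the scalar loss otherwise. ∎

## C Proofs for Corollaries 2.1 and 2.2

**Corollary 2.1.** Add a coordinate $v$ with loss $\mu v^2/2$ to the last peer. For small $\mu>0$, Theorem 2 still holds. As $\mu\to0$, this coordinate becomes the slowest mode of one cluster, so

$$\mathcal T_1(c_1T/L)\sim L/(\mu c_1T).$$

Stability of $C\ge2$ clusters requires $\eta<c_2/(LM)$. The mean of $v$ is multiplied by $1-\eta\mu$ at each step, so

$$\inf_\eta\mathcal T_C(\eta)\ge(1-o(1))\,LM/(\mu c_2).$$

Choose $\mu$ small enough. ∎

**Corollary 2.2.** We first find a solution $Z=(z_1,\dots,z_C)$ with $Z(t+\kappa)=\lambda Z(t)$, $|\lambda|>1$, whose mean is not identically zero. In the scalar case of B.3 this is immediate. Otherwise, work with the direct sum in Lemma 6 before rescaling. For $\eta>n/2$, its scalar summand supplies such a solution.

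Let $E$ be the projection onto the two-dimensional summands. For small $\varepsilon>0$ we have $Q_0\succeq\varepsilon E$, so we may choose

$$B_0=[\sqrt\varepsilon E,\ (Q_0-\varepsilon E)^{1/2}].$$

In cluster 1, move the first group of coordinates to the preceding peer. Its profile becomes $Q+\varepsilon(w-1)E$.

For small $\varepsilon$, this profile still satisfies part 1. Lemma 1 handles small $\eta$, and continuity handles the remaining compact interval.

Consider the invariant subspace in which clusters $2,\dots,C$ agree and the scalar summand is zero. At $\varepsilon=0$, its period map has spectral radius greater than 1 throughout $[\eta_0,n/2]$. By compactness, this persists for small $\varepsilon$. Take a growing eigenmode $Z$.

Suppose its mean were identically zero. Summing the updates over the clusters would give $z_1(t)=z_1(t-1)$ for all $t$. At averaging times $z_1$ equals the mean, so $z_1\equiv0$, and hence $Z\equiv0$. Its mean is therefore not identically zero.

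Now set $Z(t)$ to zero for $t\le0$. The result is the response, from rest, to a forcing supported on finitely many steps. The noise enters each $z_i$ independently at each step, with covariance $\eta^2\sigma^2BB^\top\succ0$. By Cauchy–Schwarz, the variance of $B\bar x^t$ is at least a positive constant times the squared mean of $Z(t)$. This grows exponentially along an arithmetic progression of times. Since $B^\top$ is injective, so does $\mathbb E|\nabla f(\bar x^t)|^2$. ∎

## D Proof for Theorem 4

When $\kappa=1$, the clusters always agree, and $z$ obeys (2) with the average of their profiles. Lemma 1 proves the converse statement.

For $T<43$, the scalar loss on the last peer suffices. Otherwise, let $n=\lfloor(T-3)/4\rfloor\ge\max\{10,T/5\}$, $\alpha=\frac12$, $\omega=2\pi/n$ and $\zeta=e^{i\omega}$. Use (3) with

$$b(w)=a(w)\,\frac{(1-\zeta w)(1-\bar\zeta^2w)}{(1-\bar\zeta w)(1-\zeta^2w)}.$$

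This is a polynomial, and $bb^*=a^2$. We choose $g,\delta>0$ below.

Represent each $Q_\tau$ by two adjacent column blocks equal to $(Q_\tau/2)^{1/2}$. The first cluster gives both blocks to one peer. The second gives each block its own peer. Their profiles are $Q(w)$ and $Q'(w)=\frac12(1+w)Q(w^2)$, both of degree at most $4n+3\le T$.

**Each cluster alone.** The first is stable for $\eta\le n/2$ by Lemma 2. For the second, at $w=e^{i\theta}$,

$$(1+w)P'_\eta(w)=P_{\eta(1+\cos\theta)}(w^2),\qquad P'_\eta(-1)=2I .$$

Thus $\det P'_\eta$ has no zero on the circle for $0<\eta\le n/4$. Its number of zeros in the disc is constant over this range, and is zero by Lemma 1.

**The pair.** Let $Y=w(Q+Q')/(2(1+w))$. By (3), at $w=e^{i\theta}$,

$$4Y=H(w)+\cos\theta\,H(w^2)+iq\big(\tan(\theta/2)+\sin\theta\big)I .$$

Its eigenvalues are $y(\theta)\pm g\sqrt{D(\theta)}$, where $y$ is its half-trace and

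$$D(\theta)=\big(wb(w)^2+w^2\cos\theta\,b(w^2)^2\big)\big(wb^*(w)^2+w^2\cos\theta\,b^*(w^2)^2\big).$$

Neither $y$ nor $D$ depends on $g$. We have $b(\zeta^2)=b^*(\zeta)=0$. As in (6),

$$b(\zeta)\,b^*(\zeta^2)=\frac{(1+\zeta)^2(1+\zeta^2)^2|1-\zeta|^2}{4(1-\zeta^3)^2},$$

which is real and nonzero. So $D(\omega)$ is a positive multiple of $\zeta^3$. Since $3\omega<\pi$, we can choose a continuous square root near $\omega$ with $\operatorname{Re}\sqrt{D(\omega)}>0$.

First take $\delta=0$. Then $\operatorname{Re}y(\omega)=0$. For $\theta\ne\omega$ near $\omega$, we have $\operatorname{Re}y(\theta)\ge|a(w)|^2>0$. Lemma 3, applied at $\zeta$ and $\zeta^2$, gives $\operatorname{Im}y(\omega)\ge1/3$.

Choose $\theta_1\in(\omega,1.1\omega)$ close to $\omega$, then a small admissible $g$, and finally a small $\delta>0$. The eigenvalue $\nu=(y-g\sqrt D)/4$ of $Y$ then satisfies

$$\operatorname{Re}\nu(\omega)<0<\operatorname{Re}\nu(\theta_1),\qquad\operatorname{Im}\nu>1/16\ \text{ on }[\omega,\theta_1].$$

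At some intermediate $\theta$, it is purely imaginary. Since $(1-w)/(1+w)=-i\tan(\theta/2)$, the pair has a characteristic zero on the circle at

$$\eta=\tan(\theta/2)/\operatorname{Im}\nu(\theta)<60/n .$$

Finally, rescale using $3\le\|Q(1)\|\le4$. Each cluster is stable for $\eta L\le3n/4$, while $\eta_2L\le240/n\le1200/T$. ∎

## E Proofs for Supporting Lemmas

**Lemma 1.** *Every profile of degree at most $T$ is stable for $0<\eta<1/(2LT)$.*

*Proof.* Suppose $P_\eta(w)v=0$ with $|w|\le1$ and $|v|=1$. Put $k_\tau=v^*Q_\tau v\ge0$ and $\ell=\sum k_\tau\in(0,L]$. Then $w\ne1$ and

$$1-w+\eta\ell w=\eta w\sum_\tau k_\tau(1-w^\tau).$$

The right side has modulus less than $|1-w|/2$. The left side has modulus at least $\max\{\eta\ell,|1-w|-\eta\ell\}\ge|1-w|/2$, a contradiction. ∎

**Lemma 2.** *Formula (3) defines a profile of degree at most $2n+1$, with $Q_0\succ0$ and $3\le\|Q(1)\|\le4$. We can write*

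$$P_\eta=pI+\beta R,\qquad\beta=\tfrac12g\eta w(1+w),\qquad\det P_\eta=p_+p_-,\qquad p_\pm=p\pm\beta a^2.\tag{7}$$

*For $0<\eta\le n/2$, neither $p_+$ nor $p_-$ vanishes in the open unit disc. If $\delta>0$, neither vanishes on the circle. If $\delta=0$, their zeros on the circle are simple and are zeros of $a$.*

*Proof.* By admissibility, the coefficients $H_\tau$ are positive semidefinite, and $H_0=qI$. We have $Q_0=qI+H_1/2$ and $Q_\tau=(H_\tau+H_{\tau+1})/2$ for $\tau\ge1$. Also, $Q(1)=(3+\delta)I+gR(1)$, where $R(1)$ has eigenvalues $\pm1$.

Substituting (3) gives (7), with

$$\frac{p_\pm(w)}{1+w}=\Big(1-\frac{\eta q}2\Big)\frac{1-w}{1+w}+\frac\eta2\big(2h+\delta+(1\pm g)wa^2\big).\tag{8}$$

Here $\eta q\le3/2$. On the circle, the last bracket has real part at least $\delta+(1-g)|a|^2$. The right side of (8) therefore has positive real part in the open disc.

On the circle away from $-1$, it can vanish only if $\delta=0$ and $a=0$. Such a zero is simple, because a zero of higher order would produce negative real parts just inside the disc. Finally, $p_\pm(-1)=2-\eta q>0$. ∎

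**Lemma 3.** *On the unit circle, $|(1-w)h(w)|\le4/n$. If $a(e^{i\theta})=0$ with $0<\theta<\pi$, then*

$$\operatorname{Im}h(e^{i\theta})\ge\frac{(n-1)\cos(\theta/2)-2}{m^2\sin(\theta/2)}.$$

*This is positive for $\theta\le4\pi/n$ and at least $1/6$ for $\theta\le2\pi/n$.*

*Proof.* Let $F(w)=\sum_{\tau\ge1}(r_{\tau-1}-r_\tau)w^\tau$. Then $(1-w)h=r_0(1+w)-2F$. Direct computation gives $m^2r_0=n-1+2\alpha^2$ and

$$m^2F=(1-2\alpha+2\alpha^2)w+w^2+\dots+w^{n-1}+(2\alpha-\alpha^2)w^n+\alpha^2w^{n+1}.$$

The coefficients of $F$ are nonnegative and sum to $r_0\le1/n$. This proves the first bound.

The absolute coefficients of $m^2F-ma$ sum to $4\alpha-2\alpha^2\le2$. Hence $|F|\le2/m^2$ at any zero of $a$ on the circle. Dividing by $1-w$ proves the second bound. The numerical consequences follow from $n\ge10$ and $m\le n+1$. ∎

**Lemma 4.** *Suppose $a(\zeta)=0$, where $\zeta=e^{i\omega}$ and $0<\omega<\pi$. Then $b=a\cdot(1-\zeta w)/(1-\bar\zeta w)$ is a polynomial with $bb^*=a^2$, and $g=1/25$ is admissible.*

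*Proof.* Only admissibility needs checking. We have $|b_0|=a_0$ and $|b_n|=a_n$. For $0<\tau<n$,

$$b_\tau=a_\tau+(\bar\zeta-\zeta)\sum_{j<\tau}a_j\bar\zeta^{\tau-1-j}.$$

The sum is $1/m$ times a convex combination of two geometric sums. Its modulus is therefore at most $1/(m\sin(\omega/2))$. Since $|\bar\zeta-\zeta|\le4\sin(\omega/2)$, we obtain $|b_\tau|\le5a_\tau$. Thus $|(b^2)_\tau|\le25(a^2)_\tau$ for all $\tau$. ∎

**Lemma 5.** *Use profile (3), rule (4) and $0<\eta\le n/2$. For real $0<|u|<1$, define*

$$S(u)=1-\gamma\mathbf 1_{\Delta=0}+\frac\gamma\kappa\sum_{w^\kappa=u}\frac{w^\Delta p}{p_+p_-},\qquad U(u)=-\frac\gamma\kappa\sum_{w^\kappa=u}\frac{w^\Delta\beta b^2}{p_+p_-}.$$

*If $|U(u)|>S(u)$ for some such $u$, then the deviations diverge.*

*Proof.* Expand $P_\eta(w)^{-1}=\sum_{t\ge0}\Phi(t)w^t$ in the open disc, and set $\Phi(t)=0$ for $t<0$. Each $\Phi(t)$ is real and symmetric. The sequence $\Phi$ is the response of (2) to a unit jump at time zero. Define

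$$\Psi(u)=I+\gamma\sum_{k\ge1}\Phi(k\kappa-\Delta)u^k=(1-\gamma\mathbf 1_{\Delta=0})I+\frac\gamma\kappa\sum_{w^\kappa=u}w^\Delta P_\eta(w)^{-1}.$$

For real $u$, this matrix is real and symmetric. Since $P_\eta^{-1}=(pI-\beta R)/(p_+p_-)$, its half-trace is $S$, and $(\Psi_{11}-\Psi_{22})/2+i\Psi_{12}=U$. Its eigenvalues are therefore $S\pm|U|$.

We have $\Psi(0)=I$. If $\Psi$ has a negative eigenvalue at some real point, then $\Psi(u)v=0$ for some real $0<|u|<1$ and some $v\ne0$. Put

$$z(t)=\sum_{k\in\mathbb Z}u^{-k}\Phi(t-k\kappa)v .$$

The series converges because $\Phi$ grows subexponentially. The sequence $z$ obeys (2), apart from the jump $u^{-k}v$ at each time $k\kappa$, so it is nonzero.

At time zero, the deviation measured by (4) is $\sum_{k\ge1}u^k\Phi(k\kappa-\Delta)v=-v/\gamma$. The jump $v$ is thus exactly the prescribed correction. Since $z(t+\kappa)=z(t)/u$, the same holds in every period, and $1/u$ is an eigenvalue of the period map. ∎

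**Lemma 6.** *Suppose that the deviations for profile (3) with $\delta=0$ diverge at some $\eta_0\le n/2$. Then for every $L>0$ there is a profile of degree at most $2n+1$ and smoothness $L$ for which one cluster is stable when $0<\eta L\le n$, while any $C\ge2$ identical clusters diverge when $\eta L\ge4\eta_0$.*

*Proof.* By continuity, there are $\delta\in(0,1/n]$ and $\rho>1$ such that the deviations diverge throughout $[\eta_0,\rho\eta_0]$. Choose $k$ with $\rho^k\eta_0\ge n/2$. Take the direct sum of the profiles $\rho^{-j}Q$ for $0\le j\le k$, together with the constant scalar profile $4/n$.

By Lemma 2, one cluster is stable for $0<\eta<n/2$. For $\eta\in[\eta_0,n/2]$, some summand has $\eta\rho^{-j}\in[\eta_0,\rho\eta_0]$, so its deviations diverge. For $\eta>n/2$, the mean of the scalar summand diverges.

The smoothness constant of the direct sum lies in $[3,4]$. Rescaling it to $L$ proves the claim. ∎
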